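# LIMITS ON THE SPEED OF ROOT-FINDING WITH INDEPENDENT RANDOM SLOPES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the independent error model of Joseph, Tian and Wu (2007), a run at $x$ returns $x-\theta$ multiplied by a random slope, plus additive noise. We study the best factor by which an adaptive design can reduce its $L^p$ error per run, when the slope distribution is known and the additive noise is absent. For normal slopes with coefficient of variation $\delta\to0$, this factor is $\delta m_p\{1-(p+\frac32)\delta^2+o(\delta^2)\}$, where $m_p$ is the $L^p$ norm of a standard normal variable. A recursion based on the last two responses attains this expansion. The maximum-a-posteriori design of Joseph, Tian and Wu misses it for every $p>0$. For slope densities satisfying a bounded variation condition we give an explicit lower bound, which is exact for log-uniform slopes. As a consequence, the mean-square stabilization threshold $a_*$ of Ding, Peres, Ranade and Zhai (2019) satisfies $a_*^2=\delta^{-2}+7+o(1)$ for normal noise as $\delta\to0$, compared with $\delta^{-2}+1$ for linear controllers.

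*Key words and phrases:* Lower bound, multiplicative noise, Robbins-Monro procedure, sequential design, stabilization.

## 1. Introduction

An experimenter who searches for the root of a response function often starts far from it. When runs are expensive, much of the budget may be spent before the design comes close enough for measurement noise to be the main difficulty. The main obstacle in this early phase is that the slope between the current point and the root is uncertain. We ask how quickly any design can overcome it.

Let $\theta$ be the root and $Y_n$ the response at the design point $x_n$. Robbins and Monro (1951) proposed the recursion $x_{n+1}=x_n-a_nY_n$, and Lai and Robbins (1979) studied efficient adaptive choices of the gains $a_n$. Wu (1985, 1986) placed each run at the root of a fitted parametric model; see also Ying and Wu (1997). Joseph, Tian and Wu (2007) observed that distant observations can distort such a fit for a long time, and they made the slope random. The version they recommend is the independent error model

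$$Y_n=Z_n(x_n-\theta)+e_n,\qquad Z_n\sim N(\beta,\tau^2),\quad e_n\sim N(0,\sigma^2),\tag{1.1}$$

with each run placed at the maximum-a-posteriori (MAP) estimate of $\theta$. In their simulations this design recovers quickly from a poor start. Their convergence theorem gives no rate, and their Proposition 1 shows that for $\sigma=0$ the likelihood has at least $n+1$ local maxima.

The case $\sigma=0$ isolates the early phase. It is also a known control problem. The variable $a^n(x_n-\theta)$ is the state of a scalar linear system with growth factor $a$, observed through multiplicative noise. Put $\delta=\tau/\beta$. Ding, Peres, Ranade and Zhai (2019) proved that linear controllers stabilize this system in mean square exactly when $a^2\le1+\delta^{-2}$. They also proved that nonlinear controllers tolerate a strictly larger $a$, and that no controller succeeds when $a$ is large enough. Their results do not identify the threshold. Later work considers learned controllers (Subramanian, Won and Ranade (2020)), almost sure convergence of a MAP controller (Won (2023)) and unknown noise parameters (Xu and Ranade (2025)). We know of no published converse that matches an achievable rate for a continuous slope distribution.

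This article gives two such converses. For log-uniform slopes we find the optimal rate exactly. For normal slopes we find it to second order as $\delta\to0$, which is the first order at which the competing designs differ. In both proofs the experimenter receives extra information that keeps the posterior simple. The use of side information in this problem is due to Ding, Peres, Ranade and Zhai (2019), who reveal dyadic intervals containing the root. Here it is chosen so that nothing is lost at the order under study.

Section 2 defines the rates, and Section 3 describes three designs. The general lower bound is given in Section 4 and the sharp results for normal slopes in Section 5. Section 6 lists limitations and open questions. Proofs are collected in the Appendix.

## 2. Modeling

Write $X_n=x_n-\theta$ and suppose that

$$Y_n=Z_nX_n,\qquad\theta\sim N(0,1),\qquad x_1=0,\tag{2.1}$$

where the $Z_n$ are independent copies of a variable $Z$ with known density $f$, independent of $\theta$. A design chooses $x_{n+1}$ from $Y_1,\dots,Y_n$, possibly with independent randomization. *Normal slopes* means $Z=1+\delta g$, where $g$ is standard normal. This is (1.1) with $\sigma=0$ and a normal prior, after a change of units.

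For $p>0$ let $\|A\|_p=(E|A|^p)^{1/p}$, and let $\|A\|_0=\exp(E\log|A|)$. Put $m_p=\|g\|_p$. Then $m_2=1$ and $m_0=(2e^\gamma)^{-1/2}$, where $\gamma$ is Euler's constant. Fix $p\in[0,\infty)$. The optimal contraction factor is

$$\rho_p=\inf_{\text{designs}}\ \limsup_{n\to\infty}\|X_n\|_p^{1/n}.$$

A design *attains* $\rho$ if $\limsup\|X_n\|_p^{1/n}\le\rho$ and, when $p=0$, also $\limsup|X_n|^{1/n}\le\rho$ almost surely. We call $\rho$ a *barrier* if there is a $C$ such that every design has $\|X_n\|_p\ge\rho^n/C$ for all $n$ and, when $p=0$, also $\liminf|X_n|^{1/n}\ge\rho$ almost surely.

The mean-square stabilization threshold is $a_*=1/\rho_2$. For $p=0$, a design attaining $\rho$ makes $a^nX_n\to0$ almost surely when $a<1/\rho$. A barrier $\rho$ forces $a^n|X_n|\to\infty$ almost surely when $a>1/\rho$.

Barriers remain valid for $\sigma>0$, because a design in (2.1) can add the noise itself. In the other direction, the laws of one response in (1.1) with and without additive noise are within total variation distance $\sigma^2/(2\tau^2X_n^2)$. Thus (2.1) describes the runs made while $|X_n|$ is much larger than $\sigma/\tau$. Barriers also remain valid if a repeated design point reuses its slope, since a design can reuse the old response. The designs below almost surely never repeat a point.

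Both of our barriers come from the following criterion.

**Lemma 1.** *Let $\mathcal G_n$ be a filtration for which $x_{n+1}$ and a variable $\Phi_n>0$ are $\mathcal G_n$-measurable. Assume the following for $n\ge0$.*

(i) *The conditional density of $\theta$ given $\mathcal G_n$ is at most $C/\Phi_n$.*

(ii) *Conditionally on $\mathcal G_n$, $\|\Phi_{n+1}\|_p\ge\rho\Phi_n$.*

(iii) *The variables $\log\Phi_0$ and $\log(\Phi_{n+1}/\Phi_n)$ are bounded in $L^2$.*

*Then $\|X_{n+1}\|_p\ge\rho^n\|\Phi_0\|_p/(2eC)$. If $p=0$, then also $\liminf|X_n|^{1/n}\ge\rho$ almost surely.*

## 3. Estimation

Assume normal slopes, and put $K=\log(1/\delta)$ for small $\delta$. We write $\tilde O(\delta^j)$ for a quantity bounded by $C\delta^jK^C$, where $C$ depends only on $p$.

The simplest design is the Robbins-Monro recursion with constant gain, $x_{n+1}=x_n-dY_n$. Its contraction factor is $\|1-dZ\|_p$.

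**Proposition 1.** *As $\delta\to0$, $\inf_d\|1-dZ\|_p=\delta m_p\{1-\frac12\delta^2+\tilde O(\delta^4)\}$.*

The MAP design of Joseph, Tian and Wu (2007), with $\beta$ and $\tau$ known and $\sigma=0$, takes $x_{n+1}$ to be a global maximizer of

$$P_n(t)=\phi(t)\prod_{i=1}^nh\Big(\frac{Y_i}{x_i-t}\Big),\qquad h(z)=|z|f(z).\tag{3.1}$$

Here $\phi$ is the standard normal density and $P_n(x_i)=0$. The function $P_n$ is proportional to the posterior density.

We propose a design that needs no optimization. Take $x_2=x_1-Y_1$ and, for $n\ge2$,

$$x_{n+1}=x_n-\frac{Y_n}{1-p\delta^2+\min\{(Y_n/Y_{n-1})^2,\ \delta^2K^2\}}.\tag{3.2}$$

A response that is large relative to its predecessor is partly attributed to a large slope, and the step is shortened.

**Proposition 2.** *As $\delta\to0$, the design (3.2) attains $\delta m_p\{1-(p+\frac32)\delta^2+\tilde O(\delta^3)\}$.*

## 4. Non-Normal Distributions

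Now let $f$ be any density for which $h(z)=|z|f(z)$ is lower semicontinuous and has finite total variation $V$. Normal, uniform and Cauchy slopes are covered.

Given $Z$, draw $U$ uniformly on $(0,h(Z))$, as in slice sampling (Neal (2003)). Since $\int h(z)\,dz/|z|=1$ and $V<\infty$, the function $h$ tends to zero at $0$ and at $\pm\infty$. Hence the component of $\{h>U\}$ that contains $Z$ has endpoints $Ze^{-S}$ and $Ze^{S'}$, with $0<S,S'<\infty$. Put

$$\eta=1-e^{-S},$$

and let $T$ be uniform on $(0,1)$.

**Theorem 1.** *Let $p\ge0$ and let $f$ be as above.*

(1) *The number $\frac12\|\eta\|_p$ is a barrier, and*

$$\rho_p\ge\tfrac12\|\eta\|_p\ge\tfrac12\|1-e^{-2T/V}\|_p\ge\frac{\|T\|_p}{2+V}.\tag{4.1}$$

(2) *If $h$ is unimodal on each half-line, then $P(\eta\le v)=d_{TV}(Z,(1-v)Z)$ for $0<v<1$.*

(3) *Suppose that $\log Z$ is uniform on an interval of length $\ell$, so that $V=2/\ell$. Then*

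$$\rho_p=\tfrac12\|1-e^{-\ell T}\|_p.$$

*This factor is attained by placing each run after the first at the midpoint of the set of roots consistent with the data.*

Thus log-uniform slopes allow the fastest root-finding among all slopes with a given $V$. For them the mean-square threshold is exactly

$$a_*=2\Big(1-\frac{3-4e^{-\ell}+e^{-2\ell}}{2\ell}\Big)^{-1/2}.$$

Part (2) expresses the bound through two-point testing errors, in the spirit of Ziv and Zakai (1969). The design in part (3) is the interval Newton method of Moore (1966) with a fixed slope interval. As $p\to\infty$, its factor tends to the known worst-case value $(1-e^{-\ell})/2$; see, for example, arXiv:2612.45365, Theorem H.2.

The bound is also sharp to first order for a large class of concentrated slopes.

**Corollary 1.** *Let $Z=1+\delta\varepsilon$, where $\varepsilon$ has a fixed symmetric log-concave density. Then $\rho_p=\delta\|\varepsilon\|_p\{1+o(1)\}$ as $\delta\to0$.*

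For normal slopes, $V=E|1-g^2-g/\delta|\le(2+\delta^{-2})^{1/2}$. So (4.1) gives an explicit bound for every $\delta>0$.

## 5. Convergence

We return to normal slopes. The three designs of Section 3 can be separated only at second order, so finer side information is needed. We keep the conditional law of $\theta$ in one of two families, each with a centre $m$ and a scale $s$.

A *flat state* is the uniform law on $(m-s,m+s)$. In a *bell state*, $(\theta-m)/s$ has density proportional to $\exp\{-u^2/2+r(u)\}$ on $(-K,K)$, where $r$ and its first three derivatives are bounded by $\delta^{1/2}$.

Consider one run at $x$ from such a state, in units where $m=0$ and $s=1$. Let $\pi$ be the density of $X=x-\theta$, and let $Y=ZX$. Define the window

$$W=\{t:|x-t-Y|<\delta K|Y|\}.$$

Let $G$ be the event that $|x|\le K^2$ and $\theta\in W\subset I'$. Here $I'=(-1,1)$ for a flat state and $I'=(-K/2,K/2)$ for a bell state.

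**Lemma 2.** *For small $\delta$, the law of $\theta$ given $Y=y$ and $G$ is a bell state with centre $x-y$ and scale $\delta|y|$. Put*

$$\alpha=y(\log\pi)'(y),\qquad\kappa=y^2(\log\pi)''(y),\qquad H(y)=3\alpha+\tfrac12\kappa+2p+\tfrac52.$$

*Then $H(y)=\tilde O(1)$, and under this law*

$$\inf_{x'}\log\|x'-\theta\|_p=\log(\delta m_p|y|)+\delta^2H(y)+\tilde O(\delta^3).\tag{5.1}$$

*If $x'$ is the mode, then $\log\|x'-\theta\|_p$ exceeds the infimum by $\frac12(p+1)^2\delta^2+\tilde O(\delta^3)$.*

A design might give up accuracy on some runs in order to learn more from later ones. The main result shows that this gains nothing at second order.

**Theorem 2.** *Assume (2.1) with normal slopes, and fix $p\ge0$. As $\delta\to0$, there is a barrier of the form $\delta m_p\{1-(p+\frac32)\delta^2+o(\delta^2)\}$. Hence*

$$\rho_p=\delta m_p\{1-(p+\tfrac32)\delta^2+o(\delta^2)\}.$$

For the control problem this gives

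$$a_*^2=\delta^{-2}+7+o(1).$$

The threshold for keeping the state tight is $(2e^\gamma)^{1/2}\delta^{-1}\{1+\frac32\delta^2+o(\delta^2)\}$. Together with (4.1) and the linear controller, Theorem 2 also shows that $a_*^2-\delta^{-2}$ is bounded over all $\delta>0$.

**Theorem 3.** *Assume (2.1) with normal slopes, and fix $p>0$. As $\delta\to0$, the MAP design (3.1) satisfies*

$$\liminf_{n\to\infty}\|X_n\|_p^{1/n}\ge\delta m_p\{1+(\tfrac12p^2-1)\delta^2+o(\delta^2)\}.$$

For small $\delta$, the $L^p$ error of the MAP design therefore exceeds that of (3.2) by a factor that grows exponentially in $n$. For $p>1$ it is also slower than the best constant gain. The cause is the skewness of the posterior, which moves the mode away from the best next run. Table 5.1 collects the results.

Table 5.1. Contraction factors $\rho=\delta m_p\{1+k\delta^2+o(\delta^2)\}$ for normal slopes.

| Design | $k$ | $\rho^{-2}-\delta^{-2}$ for $p=2$, as $\delta\to0$ |
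|---|---|---|
| Optimal, and (3.2) | $-(p+\frac32)$ | $7$ |
| Best constant gain | $-\frac12$ | $1$ |
| MAP ($p>0$) | at least $\frac12p^2-1$ | at most $-2$ |

## 6. Conclusions

Under the independent error model with $\tau>0$, no design can forget its starting point faster than geometrically. Without additive noise and with a known slope distribution, we have found the best rate exactly for log-uniform slopes, and to second order for normal slopes with small coefficient of variation. In the latter case the MAP design can be improved, and the last two responses suffice for the full second-order improvement.

The gain per run is of relative order $\delta^2$, and we have not studied its size in short experiments. Theorem 3 does not conflict with the simulations of Joseph, Tian and Wu (2007), which use fixed nonlinear functions, additive noise and estimated parameters. We have not determined $\rho_p$ for normal slopes at a fixed $\delta$, or the cost of estimating $\beta$ and $\tau$.

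## Appendix

For normal slopes, $\delta$ is small and constants depend only on $p$ unless stated otherwise. A quantity is *negligible* if it is $O(\delta^N)$ for every $N$; an example is $P(|g|>K/4)$.

We use two kinds of approximation. Multiplying a density by $1+\tilde O(\delta^j)$ changes the quantities $\log\|\cdot\|_p$ below by $\tilde O(\delta^j)$. Removing normal tails beyond $K/4$ changes them negligibly. For $p=0$, both facts hold because the logarithms involved have second moments $\tilde O(1)$.

Write $E_AF=E(|A|^pF)/E|A|^p$. By Jensen's inequality,

$$\log\|Ae^F\|_p\ge\log\|A\|_p+E_AF,\tag{A.1}$$

and the two sides differ by $O(b^2)$ if $|F|\le b\le1$. Note that $E_gg^2=p+1$ and $E_gg^4=(p+1)(p+3)$.

Let $Q(c)=\log(\|g-c\|_p/m_p)$, which is even and increasing in $|c|$. We have $E|g-c|^p=e^{-c^2/2}E\{|g|^p\cosh(cg)\}$. The same identity holds with logarithms in place of powers, and $E(g^2-1)\log|g|=1$. Hence $Q(c)=c^2/2+O(c^4)$ near zero, and $Q(c)\ge\min(c^2,1)/C$. It follows that

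$$\begin{aligned}Q(c)-\delta c&=\tfrac12(c-\delta)^2-\tfrac12\delta^2+\tilde O(\delta^4)&&\text{if }c=\tilde O(\delta),\\ Q(c)-\delta c&\ge-\tfrac12\delta^2-O(\delta^4)&&\text{if }|c|\le3K.\end{aligned}\tag{A.2}$$

**Proof of Lemma 1.**

Iterating (ii) gives $\|\Phi_n\|_p\ge\rho^n\|\Phi_0\|_p$. By (i),

$$P(|X_{n+1}|\le t\Phi_n\mid\mathcal G_n)\le2Ct.$$

So the conditional norm of $X_{n+1}$ is at least $\|T\|_0\Phi_n/(2C)=\Phi_n/(2eC)$. This proves the first claim.

For $p=0$, conditions (ii) and (iii) and the strong law for martingale differences give $\liminf n^{-1}\log\Phi_n\ge\log\rho$. By the Borel-Cantelli lemma, $|X_{n+1}|>n^{-2}\Phi_n$ for all large $n$. ∎

**Proof of Proposition 1.**

The gain $d=0$ gives the factor $1$. Otherwise write $d=1/(1+\delta c)$, so that $\|1-dZ\|_p=\delta m_pe^{Q(c)}/|1+\delta c|$. If $|c|>K$, then $e^{Q(c)}\ge|c|/C$ and the factor exceeds $\delta m_p$. If $|c|\le K$, the lower bound follows from $\log(1+\delta c)\le\delta c$ and (A.2). The choice $c=\delta$ matches it. ∎

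**Proof of Proposition 2.**

Put $w_n=X_n/(\delta Y_{n-1})$. For fixed $w$ and $Z=1+\delta g$, define

$$c=\delta\{\min(w^2Z^2,K^2)-p\},\qquad\xi(w,g)=\frac{c-g}{1+\delta c}.$$

With $Z_n=1+\delta g_n$, the recursion (3.2) becomes

$$X_{n+1}=\delta X_n\,\xi(w_n,g_n),\qquad w_{n+1}=\xi(w_n,g_n)/Z_n.$$

Let $F(w)=\log(\|\xi(w,g)\|_p/m_p)$. Uniformly in $w$, we have $c=\tilde O(\delta)$, and on $|g|\le K$ the map $g\mapsto c$ has Lipschitz constant at most $4\delta^2K^2$. So $g-c$ has a unique zero $g_0=\tilde O(\delta)$, and $|\xi|=|g-g_0|\{1+\tilde O(\delta^2)\}$ for $|g|\le K$. For $|g|>K$, the ratio $|\xi|/|g-g_0|$ lies in $[\frac12,2]$. Hence $\sup_w|F(w)|=\tilde O(\delta^2)$.

If $|w|\le K/2$ and $|g|\le K$, the truncation is inactive. Then $c=\delta(w^2-p)+\tilde O(\delta^2)$ and $\partial c/\partial g=2\delta^2w^2+\tilde O(\delta^3)$. Therefore

$$g_0=\delta(w^2-p)+\tilde O(\delta^2),\qquad|\xi|=|g-g_0|\exp\{-\delta^2(3w^2-p)+\tilde O(\delta^3)\}.$$

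For $|w|\le K/2$ this gives

$$F(w)=\delta^2\psi(w)+\tilde O(\delta^3),\qquad\psi(w)=\tfrac12(w^2-p)^2-3w^2+p.$$

For every $w$, we have $\xi/Z=-g+\tilde O(\delta)$ on $|g|\le K/4$. Also, $E|g-g_0|^p$ and $E\{|g-g_0|^p\psi(g)\}$ are smooth in $g_0$. Thus, uniformly in $w$,

$$E_\xi F(\xi/Z)=\delta^2E_g\psi(g)+\tilde O(\delta^3)=-(p+\tfrac32)\delta^2+\tilde O(\delta^3).$$

Set $\Phi_n=|X_n|e^{F(w_n)}$ for $n\ge2$. Conditionally on $\theta,g_1,\dots,g_{n-1}$, the two-sided form of (A.1) gives

$$\|\Phi_{n+1}\|_p=\delta|X_n|\,\|\xi e^{F(\xi/Z)}\|_p=\delta m_p\Phi_n\exp\{-(p+\tfrac32)\delta^2+\tilde O(\delta^3)\}.$$

Since $F$ is bounded, iteration proves the moment bound. For fixed $\delta$, the variables $\log(\Phi_{n+1}/\Phi_n)$ are bounded in $L^2$. The martingale strong law gives the almost sure bound for $p=0$. ∎

**Proof of Theorem 1.**

*The law of $S$.* The pair $(Z,U)$ has density $|z|^{-1}1\{0<u<h(z)\}$. Given $U$ and the component containing $Z$, the variable $\log|Z|$ is therefore uniform. So $S$ and $S'$ have the same law. Moreover,

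$$P(S\le t)=\int\Big\{h(z)-\min_{0\le v\le t}h(e^{-v}z)\Big\}\frac{dz}{|z|}\le\frac{tV}2.\tag{A.3}$$

For the inequality, bound the expression in braces by the upward variation of $h$ from $e^{-t}z$ to $z$, and integrate in $\log|z|$. The upward variations on the two half-lines, taken away from zero, sum to $V/2$.

Thus $S$ is stochastically at least $2T/V$, and $\log\eta\in L^2$. Also $1-e^{-2T/V}\ge T(1-e^{-2/V})\ge2T/(2+V)$. This proves the last two inequalities in (4.1).

Under unimodality, the minimum in (A.3) is $\min\{h(z),h(e^{-t}z)\}$. Since $h(e^{-t}z)/|z|$ is the density of $e^tZ$, the integral equals $d_{TV}(Z,e^tZ)=d_{TV}(Z,e^{-t}Z)$. This proves (2).

*The barrier.* Before the first run, reveal the design's randomization and a variable $U_0$ uniform on $(0,\phi(\theta))$. Then $\theta$ is uniform on the interval $\{\phi>U_0\}$, whose log-length is in $L^2$.

Suppose that $\theta$ is currently uniform on an interval $I$, scaled to length one, and that the next run is at $x$. The density of $(\theta,Y,U)$ at $(t,y,u)$ is

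$$1_I(t)\,|y|^{-1}\,1\{0<u<h(y/(x-t))\}.\tag{A.4}$$

Reveal $U$ and the component $J$ of $\{t\in I:h(Y/(x-t))>U\}$ that contains $\theta$. By (A.4), $\theta$ is now uniform on $J$. Explicitly,

$$J=\{t\in I:e^{-S'}<(x-t)/X<e^S\}.$$

First let $x$ be an endpoint of $I$. Then $T=|X|$ is uniform and independent of $(S,S')$, and

$$|J|=D+T(1-e^{-S'}),\qquad D=\min\{1-T,\ T(e^S-1)\}.$$

Here $D$ is the distance from $\theta$ to the end of $J$ farther from $x$. As $\theta$ is uniform on $J$, the variable $D$ is distributed as $T'|J|$, with $T'$ an independent uniform variable. On the other hand,

$$P(D>v\mid S)=P\Big(\frac v{e^S-1}<T<1-v\ \Big|\ S\Big)=(1-v/\eta)_+,$$

so $D$ is also distributed as $T'\eta$. The characteristic function of $\log T'$ has no zeros. Hence $|J|$ has the law of $\eta$.

Next let $x$ lie outside $I$, at distance $b$. With $T=|X|-b$,

$$|J|=\min\{1-T,(T+b)(e^S-1)\}+\min\{T,(T+b)(1-e^{-S'})\}.$$

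This is nondecreasing in $b$, so $|J|$ is stochastically at least $\eta$.

Finally, let $x$ divide $I$ into parts of lengths $w$ and $1-w$. Conditioning on the part that contains $\theta$ shows that $|J|$ is distributed as $B\eta$. Here $B$ is independent of $\eta$, and equals $w$ with probability $w$ and $1-w$ otherwise. We have

$$\|B\|_p\ge\|B\|_0=w^w(1-w)^{1-w}\ge\tfrac12.$$

In every case $\||J|\|_p\ge\frac12\|\eta\|_p$, and $\log|J|$ is bounded in $L^2$ uniformly in $x$. Lemma 1, with $\Phi_n$ the length of the current interval, proves (1).

*Log-uniform slopes.* Let $(z_0,z_1)$ be the range of $Z$. Then $h=1/\ell$ on this range, $U$ carries no information, and $S$ is distributed as $\ell T$. Let

$$I_n=\{t:Y_i/(x_i-t)\in(z_0,z_1)\text{ for all }i\le n\}.$$

The density of $(\theta,Y_1)$ satisfies

$$\frac{\phi(t)1_{I_1}(t)}{\ell|y|}\le\frac{\phi(y/z_1)1_{I_1}(t)}{\ell|y|}.$$

Since $|I_1|$ is proportional to $|y|$, the true law is at most a constant times a law $P'$ under which $Y_1$ is normal and $\theta$ is uniform on $I_1$ given $Y_1$.

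Under $P'$, the calculation above with $w=\frac12$ applies at every run of the midpoint design. The ratios $|I_{n+1}|/|I_n|$ are therefore independent copies of $\eta/2$, independent of $Y_1$. Since $|X_{n+1}|\le|I_n|$, the design attains $\frac12\|\eta\|_p$ for $p>0$. Letting $p\downarrow0$ gives the bound on $\|X_n\|_0$, and the strong law under $P'$ gives the almost sure bound. ∎

**Proof of Corollary 1.**

The recursion $x_{n+1}=x_n-Y_n$ attains $\delta\|\varepsilon\|_p$. For the lower bound, $h$ is log-concave on each half-line. By Theorem 1(2),

$$P(\eta\le2\delta v)=d_{TV}\big(\varepsilon,(1-2\delta v)\varepsilon-2v\big)\to d_{TV}(\varepsilon,\varepsilon-2v)=P(|\varepsilon|\le v).$$

So $\eta/(2\delta)$ converges in law to $|\varepsilon|$. Also $V\le4\sup h=O(1/\delta)$, and (A.3) then shows that the negative part of $\log(\eta/\delta)$ is uniformly integrable. Fatou's lemma gives $\liminf\|\eta\|_p/(2\delta)\ge\|\varepsilon\|_p$ for all $p\ge0$. ∎

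**Proof of Lemma 2.**

On $G$ we have $|y|\le2K^2$, and the first three derivatives of $\log\pi$ are $\tilde O(1)$ on $x-W$. So $\alpha$, $\kappa$ and $H$ are $\tilde O(1)$.

Write $X=y(1+\delta u)$. The conditional density of $u$ on $(-K,K)$ is proportional to $\exp\{-u^2/2+r_1(u)\}$, where

$$r_1(u)=\log\frac{\pi(y+\delta yu)}{\pi(y)}-\log(1+\delta u)+\frac{u^2}2-\frac{u^2}{2(1+\delta u)^2}.$$

This function and its first three derivatives are $\tilde O(\delta)$, hence at most $\delta^{1/2}$. Since $\theta=x-y-\delta yu$, the law is a bell state. Further, $r_1'(u)=\delta(\alpha-1+3u^2)+\tilde O(\delta^2)$. The mode solves $u=r_1'(u)$, so it is at

$$u_*=\delta(\alpha-1)+\tilde O(\delta^2).\tag{A.5}$$

To compute the risk, use the variable $g$, so that $X=y/Z$ with $Z=1+\delta g$. Its conditional density is proportional to $\phi(g)\pi(y/Z)/Z$, on an interval that contains $[-K/2,K/2]$ and lies in $[-2K,2K]$.

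Let $N_k$ be the normal law with density proportional to

$$\phi(g)\exp\{-\delta(\alpha+k)g+\delta^2(\alpha+\tfrac12\kappa+\tfrac12k)g^2\}.$$

Its mean $\mu_k$ and standard deviation $\nu_k$ satisfy

$$\mu_k=-\delta(\alpha+k)+\tilde O(\delta^3),\qquad\log\nu_k=\delta^2(\alpha+\tfrac12\kappa+\tfrac12k)+\tilde O(\delta^4).$$

By Taylor expansion, the conditional density of $g$ equals that of $N_1$ on the above interval, up to a factor $1+\tilde O(\delta^3)$.

The infimum in (5.1) may be restricted to the closure of $W$. There $x'=x-y/(1+\delta c)$ with $|c|\le2K$, and

$$|x'-\theta|=\frac{\delta|y|\,|g-c|}{Z(1+\delta c)}.$$

We have $1/Z=\omega\{1+\tilde O(\delta^3)\}$, where $\omega=\exp(-\delta g+\delta^2g^2/2)$. Under $N_1$,

$$\log\|\omega\|_p=\delta^2(\alpha+\tfrac32+\tfrac12p)+\tilde O(\delta^3).$$

Weighting $N_1$ by $\omega^p$ gives $N_{1+p}$. So, with $c'=(c-\mu_{1+p})/\nu_{1+p}$,

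$$\|\omega(g-c)\|_p=\|\omega\|_p\,\nu_{1+p}\,m_pe^{Q(c')}\quad\text{under }N_1.$$

Also $\delta c=\delta c'-\delta^2(\alpha+1+p)+\tilde O(\delta^3)$. Collecting terms,

$$\begin{aligned}\log\|x'-\theta\|_p={}&\log(\delta m_p|y|)+\delta^2(H+\tfrac12)+\{Q(c')-\delta c'\}\\&+\{\delta c-\log(1+\delta c)\}+\tilde O(\delta^3).\end{aligned}$$

The last expression in braces is nonnegative, and it is $\tilde O(\delta^4)$ when $c=\tilde O(\delta)$. Thus (A.2) gives (5.1), with the choice $c'=\delta$ for the upper bound.

At the mode, (A.5) gives $c=\delta(1-\alpha)+\tilde O(\delta^2)$, so $c'=(p+2)\delta+\tilde O(\delta^2)$. The first line of (A.2) gives the stated excess. ∎

**Proof of Theorem 2.**

Define $\Phi=s/K$ for a flat state and $\Phi=\inf_x\|x-\theta\|_p$ for a bell state. For a bell state with $m=0$ and $s=1$,

$$\log\|x-\theta\|_p=\log m_p+Q(x)+\tilde O(\delta^{1/2}),\qquad|x|\le K^2.\tag{A.6}$$

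So $\log\Phi=\log(sm_p)+\tilde O(\delta^{1/2})$ for every bell state, and condition (i) of Lemma 1 holds for both families. Start from a flat state, as in the proof of Theorem 1.

*The side information.* Let the current state have density $q$, with $m=0$ and $s=1$. After the run, reveal whether $G$ occurred. If it did, reveal nothing more. The new state is then the bell state of Lemma 2.

To treat $G^c$, draw $U_0$ uniformly on $(0,q(\theta))$ and $U$ uniformly on $(0,h(Z))$, independently given $(\theta,Z)$. As in (A.4), given $(Y,U_0,U)$, the root is uniform on

$$\{t:q(t)>U_0,\ h(Y/(x-t))>U\}.$$

Delete the two endpoints of $W$ from this set, and let $J$ be the component containing $\theta$. The pair $(Y,J)$ determines whether $G$ occurs. On $G^c$ we reveal $(U_0,U,J)$, and the new state is flat on $J$. Write $\Phi'$ for the new value of $\Phi$, so that $\Phi'=|J|/(2K)$ on $G^c$.

*The interval $J$ is rarely short.* Put $\Gamma=|J|/\min(1,\delta|X|)$. We claim that

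$$P(\Gamma<t)\le Ct,\qquad0<t<1.\tag{A.7}$$

If $\Gamma<t$, then $\theta$ is within $t\min(1,\delta|X|)$ of an endpoint of $J$. There are three kinds of endpoint.

- The root is within $t$ of an end of the interval $\{q>U_0\}$ with probability at most $2t\max q\le Ct$.
- It is within $t\delta|X|$ of $x-Xe^S$ or $x-Xe^{-S'}$ only if $\min(S,S')\le2t\delta$. By (A.3) and $V=O(1/\delta)$, this has probability at most $Ct$.
- It is within $t\delta|X|$ of an end of $W$ only if $|1-Z(1\pm\delta K)|\le t\delta$ for one choice of sign. This has probability at most $Ct$, since $f\le1/\delta$.

This proves (A.7). In particular, the negative part of $\log\Gamma$ has bounded moments of every order.

The density of $X$ is bounded, $\Phi'\le2K$ always, and $\Phi'\ge\delta|Y|/C$ on $G$. With (A.7), these facts give condition (iii) of Lemma 1 for each fixed small $\delta$. It remains to verify (ii).

*Distant runs.* If $|x|>K^2$, then $G$ fails and $|X|\ge K^2/2$. So $\Phi'\ge\delta K\Gamma/4$, and

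$$\|\Phi'\|_p\ge\|\Phi'\|_0\ge\delta K/C\ge\delta m_p\Phi.$$

*Other runs.* Let $|x|\le K^2$, so that $\delta|X|\le1$. If $|g|\le K/2$, then $W$ contains $\theta$ and has length $\tilde O(\delta)$. Hence $P(G^c)$ is $\tilde O(\delta)$ for a flat state and negligible for a bell state.

Write $\Phi'=\delta m_p|Y|e^F$. On $G$, Lemma 2 gives $F=\delta^2H(Y)+\tilde O(\delta^3)$. On $G^c$, we have $F=\log\{\Gamma/(2Km_p|Z|)\}$. The moments of $|Y|$ are $\tilde O(1)$, and $E|Y|^p\ge1/C$. So (A.7) and Hölder's inequality give

$$E_Y(F1_{G^c})\ge-\tilde O(1)P(G^c)^{1/2}.$$

Since $\log\|Z\|_p=\frac12(p-1)\delta^2+\tilde O(\delta^3)$, inequality (A.1) yields

$$\begin{aligned}\log\|\Phi'\|_p\ge{}&\log(\delta m_p\|X\|_p)+\delta^2\{\tfrac12(p-1)+E_Y(H1_G)\}\\&-\tilde O(\delta^3)-\tilde O(1)P(G^c)^{1/2}.\end{aligned}\tag{A.8}$$

For a flat state, $\|X\|_p\ge1/C=K\Phi/C$. So (A.8) gives $\|\Phi'\|_p\ge\delta m_p\Phi$.

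For a bell state with $|x|\ge\delta^{1/8}$, (A.6) gives $\log(\|X\|_p/\Phi)\ge\delta^{1/4}/C$. This dominates the correction terms in (A.8), which are $\tilde O(\delta^2)$. Again $\|\Phi'\|_p\ge\delta m_p\Phi$.

For a bell state with $|x|<\delta^{1/8}$, both $\alpha$ and $\kappa$ equal $-Y^2+\tilde O(\delta^{1/8})$ on $G$. As $\delta\to0$, the absolute moments of $Y$ converge to those of $g$, uniformly over these states and runs. Hence

$$\tfrac12(p-1)+E_Y(H1_G)\to\tfrac12(p-1)-\tfrac72(p+1)+2p+\tfrac52=-(p+\tfrac32)\tag{A.9}$$

uniformly. By definition, $\|X\|_p\ge\Phi$.

In all cases, therefore,

$$\|\Phi'\|_p\ge\delta m_p\{1-(p+\tfrac32)\delta^2-o(\delta^2)\}\Phi,$$

with a remainder that depends only on $p$ and $\delta$. Lemma 1 gives the barrier, and Proposition 2 gives the matching upper bound. ∎

**Proof of Theorem 3.**

Let $A_0=\{|\theta|<K\}$ and $W_0=(-K,K)$. Given $A_0$, the law of $\theta$ is a bell state. On $A_{n-1}$, define the window $W_n$ and the event $G_n$ for run $n$ from the current bell state, and put $A_n=A_{n-1}\cap G_n$. Given $Y_1,\dots,Y_n$ and $A_n$, the density of $\theta$ is proportional to $P_n1_{W_n}$. By Lemma 2 this law is a bell state.

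We claim that on $A_n$ every global maximizer of $P_n$ lies in $W_n$. This holds for $n=0$. Assume it for $n$, work on $A_{n+1}$, and use the units of the state after run $n$. The centre $t_0=x-Y$ of $W_{n+1}$ lies in $(-K/2,K/2)$, so

$$P_{n+1}(t_0)=h(1)P_n(t_0)\ge e^{-K^2/8-1}h(1)\max P_n.$$

For $t\notin W_{n+1}$ with $t\ne x$, the number $z=Y/(x-t)$ satisfies $|z-1|\ge\delta K/(1+\delta K)$. Thus $h(z)\le e^{-K^2/4}h(1)$, and $P_{n+1}(t)<P_{n+1}(t_0)$. Since $P_{n+1}(x)=0$, the claim follows.

On $A_n$, the MAP point $x_{n+1}$ is therefore the mode of the current bell state. In the units of that state it satisfies $|x|\le\delta^{1/2}$, so (A.9) applies.

Let $\Psi_n$ be the conditional $L^p$ norm of $X_{n+1}$ on $A_n$, and zero elsewhere. The conditional probability of $G_{n+1}^c$ is negligible and $p>0$, so discarding that event has a negligible effect. The last statement of Lemma 2, the two-sided form of (A.1), and (A.9) give, conditionally on the data and $A_n$,

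$$\|\Psi_{n+1}\|_p=\delta m_p\Psi_n\exp\big[\delta^2\{-(p+\tfrac32)+\tfrac12(p+1)^2+o(1)\}\big].$$

The $o(1)$ is uniform in $n$ and in the data, and the constant in braces equals $\frac12p^2-1$. Iterating and using $\|X_{n+1}\|_p\ge\|\Psi_n\|_p$ completes the proof. ∎
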